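# Simplex Paths in Sparse Nonnegative Recovery: A Lower Bound Quadratic in the Sparsity

Claude

*Autonomous unpublished manuscript*

Sparse nonnegative recovery asks for the sparsest point of the polyhedron $\{x \mid Ax=b,\ x\ge 0\}$. Qin, Xiu, Kong, and Li showed that such a point is extreme and that, under their nonnegative restricted property, it is the only minimizer of a linear program. We study how many edges separate it from the other extreme points. We prove that a $k$-sparse extreme point is within $k^{1+\log_2k}$ edges of every other one, whatever the size of the system. For every even $k\ge 8$, we then construct a nonnegative matrix of size $2^{O(k^2)}$ with the nonnegative restricted property for which a $k$-sparse solution is more than $k(k-2)/48$ edges away from a certain extreme point. Started there, the primal simplex method needs that many pivots under every pivot rule. The construction also gives $k$-dimensional spindles of quadratic length with one simple apex.

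## 1. Introduction

A compressive sensing microarray estimates the concentrations of $n$ biological agents from $m\ll n$ spots, on the premise that only a few agents are present [1]. Let $A\in\mathbb R^{m\times n}$ collect the hybridization probabilities and let $b\in\mathbb R^m$ be the readings. The concentrations consistent with the data form the polyhedron

$$\mathcal S=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.$$

*Sparse nonnegative recovery* and its linear program relaxation are

$$\min\ \|x\|_0\quad\text{s.t. }x\in\mathcal S, \tag{$P_0$}$$

$$\min\ \|x\|_1\quad\text{s.t. }x\in\mathcal S. \tag{$P_1$}$$

Qin et al. [2] proved that every solution of $(P_0)$ is an extreme point of $\mathcal S$. They also proved that a point $x^*\in\mathcal S$ with $\|x^*\|_0=k$ is the unique solution of both problems if $A$ has the *nonnegative restricted property*

$$\delta_{2k}^++(\sqrt2+1)\theta_{k,2k}^+<1, \tag{1}$$

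whose constants are recalled in Section 4. They pointed to the simplex method as one way to solve $(P_1)$, and they left open how to tell whether a given extreme point solves $(P_0)$.

One may hope to strengthen these results by showing that $x^*$ is only $O(k)$ pivots away from any extreme point. Only $k$ columns have to be brought into the basis. Moreover, for sufficiently incoherent matrices, orthogonal matching pursuit [3] and the homotopy method [4] do stop after $k$ steps. To examine this hope, let $D(k)$ be the supremum, over all $m,n,A,b$, of the edge distance in $\mathcal S$ between a $k$-sparse extreme point and an arbitrary extreme point.

The closest earlier work concerns the Hirsch conjecture. The unbounded polyhedra of Klee and Walkup [5] give $D(k)\ge 5k/4-O(1)$. Santos [6] disproved the conjecture for polytopes by means of *spindles*, which are polytopes with two vertices, the apices, such that each facet contains exactly one of them. Matschke et al. [7] obtained bounded examples with ratio $21/20$. They also showed that the length of a five-dimensional spindle, that is, the distance between its apices, can be arbitrarily large. The published lower bounds on $D(k)$ that we know of are all linear. Almost quadratic bounds are known for combinatorial abstractions of polyhedra [8], and exponential bounds for particular pivot rules [9, 10]. In the other direction, the diameter bound of Kalai and Kleitman [11] and its refinements [12, 13] grow with the total number of facets. Applied to $\mathcal S$, they do not show that $D(k)$ is finite.

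In this paper we prove that, for even $k\ge8$,

$$\frac{k(k-2)}{48}<D(k)\le k^{1+\log_2k}. \tag{2}$$

Section 2 gives the upper bound. Section 3 constructs $k$-dimensional spindles with one simple apex, $2^{O(k^2)}$ facets, and length greater than $k(k-2)/48$. Section 4 realizes them as feasible sets of nonnegative matrices satisfying (1). Our lower bound is quadratic in the sparsity, not in $m$ or $n$.

We use the following notation. The all-ones vector of any length is $e$, and $I(x)$ is the support of $x$. A vector is $k$-sparse if $|I(x)|\le k$. Vector inequalities are entrywise. The words vertex and extreme point are synonyms, and $\operatorname{dist}$ is the distance in the graph of vertices and bounded edges. Finally, $\Delta(d,k)$ is the largest diameter of a pointed $d$-dimensional polyhedron with at most $k$ facets. Standard facts on polyhedra and projective transformations can be found in [14].

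## 2. Distance Property

Fix a $k$-sparse extreme point $x^*$ of $\mathcal S$, and put $S=I(x^*)$. For an extreme point $y$, define

$$L(y)=\{x\mid Ax=b,\ I(x)\subset S\cup I(y)\},\qquad d(y)=\dim L(y).$$

As in [11], we compare a polyhedron with one obtained by dropping inequalities.

**Lemma 1.** *If $y\ne x^*$ is an extreme point of $\mathcal S$, then $1\le d(y)\le k$. Moreover, there is an extreme point $y'$ with $d(y')<d(y)$ and $\operatorname{dist}(y,y')\le\Delta(d(y),k)+1$.*

*Proof.* Put $U=I(y)\setminus S$. The columns of $A$ indexed by the support of an extreme point are linearly independent. Hence $U\ne\emptyset$, and a point of $L(y)$ is determined by its coordinates in $S$. Since $x^*,y\in L(y)$, we get $1\le d(y)\le k$.

The polyhedron $\mathcal R=\{x\in L(y)\mid x_S\ge0\}$ is pointed, has dimension $d(y)$ and at most $k$ facets, and contains $x^*$ in its relative interior. The set $F=\{x\in\mathcal R\mid x_U\ge0\}$ is a face of $\mathcal S$. As $y_U>0$, the point $y$ is a vertex of $\mathcal R$.

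The function $\sum_{j\in U}x_j$ is positive at $y$ and zero at $x^*$, so it is negative somewhere on $\mathcal R$. It is therefore negative at a vertex of $\mathcal R$ or far out on an unbounded edge. Thus some path from $y$ with at most $\Delta(d(y),k)+1$ edges of $\mathcal R$ leaves $F$. Stop it at the first point $y'$ where a coordinate $x_j$ with $j\in U$ vanishes. The stopped path is an edge path of $F$ ending at a vertex. Finally, $L(y')\subset L(y)\cap\{x_j=0\}$, and this set does not contain $y$. $\square$

Todd [12] proved that $\Delta(d,k)\le(k-d)^{\log_2d}$ for $1\le d<k$, and clearly $\Delta(k,k)=0$. Iterating Lemma 1 gives the upper bound in (2).

**Theorem 2.** *For every $k\ge1$,*

$$D(k)\le\sum_{d=1}^k\bigl(\Delta(d,k)+1\bigr)\le k^{1+\log_2k}. \tag{3}$$

*Example 3.* Write a pointed $d$-dimensional polyhedron with at most $d+k$ facets in terms of its slack variables. It takes the form $\mathcal S$, and all its extreme points are $k$-sparse. Hence $\Delta(d,d+k)\le D(k)$, which is the source of the linear bounds quoted in Section 1. Together with (3), this shows that $D(k)$ is polynomially bounded if and only if the polynomial Hirsch conjecture holds for pointed polyhedra.

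## 3. Long Spindles

Lemma 1 reaches $x^*$ in at most $k$ stages, each of which lowers a dimension. We now force order $k$ stages that each cost order $k$ edges. The following standard observation will be used twice.

**Lemma 4.** *Let $P(\beta)=\{z\mid Mz\le\beta\}$ with $M$ fixed, and let $\beta^{(j)}\to\beta$. Suppose that $u^{(j)},w^{(j)}$ are equal or adjacent vertices of $P(\beta^{(j)})$ converging to $u,w$. Then $u,w$ are equal or adjacent vertices of $P(\beta)$.*

*Proof.* Pass to a subsequence on which the sets of tight inequalities are constant. These inequalities remain tight in the limit. So the rows tight at $u$ have full column rank, the same holds at $w$, and the rows tight at both have corank at most one. $\square$

For $z\in\mathbb R^N\setminus\{0\}$, let $J(z)=\{i\mid |z_i|=\|z\|_\infty\}$. Let $\sigma(z)$ have entries $\operatorname{sign}z_i$ on $J(z)$ and zeros elsewhere. The cone

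$$\Phi(z)=\{w\in\mathbb R^N\mid \sigma_i(z)w_i=\|w\|_\infty\text{ for all }i\in J(z)\}$$

is the cone over a face of the cube $[-1,1]^N$. It has dimension $N+1-|J(z)|$ and contains $z$ in its relative interior.

Let $Q\subset\mathbb R^N\setminus\{0\}$ be a polyhedron. The *cells* of $Q$ are the nonempty intersections of its faces, including $Q$ itself, with these cones. They form a polyhedral complex, an overlay similar to those used by Santos [6]. Cells of dimension zero are called *nodes*, and cells of dimension one are called *arcs*. The cells of an affine subspace $E$ are the sets $E\cap\Phi(z)$ with $z\in E$, and $z$ lies in the relative interior of this set.

If $Q$ is a polytope, its nodes and arcs are the projections of the vertices and bounded edges of

$$\widehat Q=\{(z,t)\mid z\in Q,\ -te\le z\le te\}.$$

The unbounded edges of $\widehat Q$ are the vertical rays above the vertices of $Q$. For a node $v$, let $\ell(Q,v)$ be the least number of arcs in a walk from $v$ to a vertex of $Q$.

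*Definition 5.* Let $E\subset\mathbb R^N\setminus\{0\}$ be an affine subspace of dimension $d$, and let $v$ be a node of $E$. The pair $(E,v)$ is *admissible* if

- (a) $|J(v)|\le d+3$;
- (b) $\dim(E\cap\Phi(z))=d+1-|J(z)|$ for every $z\in E\setminus\{v\}$;
- (c) $\langle\sigma(v),w\rangle<\|w\|_\infty$ for every nonzero $w\in E-v$.

The next lemma gives the cost of one stage.

**Lemma 6.** *Let $(E,v)$ be admissible of dimension $d$. If a walk from $v$ consists of $l$ arcs of $E$, the last of which is unbounded, then $l\ge(d-1)/2$.*

*Proof.* We may assume that the walk does not return to $v$. Label a point $z$ by the set $\{(i,\sigma_i(z))\mid i\in J(z)\}$. The label is constant on the relative interior of an arc and is contained in the labels of its endpoints. By (b), an arc has a label of size $d$, and a node other than $v$ has a label of size $d+1$. Thus passing from one arc to the next loses at most one element of the label.

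The label of the first arc is contained in that of $v$. So the label of the last arc shares $p\ge d-l+1$ elements with that of $v$. The direction $w$ of the last arc lies in every closed cone containing the arc. Hence $\sigma_i(v)w_i=\|w\|_\infty$ for these $p$ indices, and

$$(2p-|J(v)|)\|w\|_\infty\le\langle\sigma(v),w\rangle<\|w\|_\infty .$$

By integrality and (a), $2(d-l+1)\le 2p\le|J(v)|\le d+3$. $\square$

We now show that a new stage can be started on every unbounded arc at the price of three dimensions. Two of them separate the arcs from one another, and the third restores condition (c).

**Lemma 7.** *Let $(E,v)$ be admissible of dimension $d\ge3$, with unbounded arcs $R_1,\dots,R_r$. There are an affine map $\pi:E\to\mathbb R^2$ and admissible pairs $(E_i,v_i)$ of dimension $d-3$, $1\le i\le r$, such that*

- *$E_i\subset E$, and $v_i$ lies in the relative interior of $R_i$;*
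- *$\pi$ maps every node of $E$ into the open unit disc;*
- *$\pi$ maps $E_1,\dots,E_r$ to distinct points $p_1,\dots,p_r$ of the unit circle.*

*Proof.* A generic $\pi$ has rank $\min\{2,\dim C\}$ on every cell $C$ of $E$. It also maps distinct lines spanned by arcs to distinct lines. The images $\pi(R_i)$ are then rays, any two of which share at most one point. Scale $\pi$ so that these common points and the images of all nodes lie in the open unit disc.

Each $R_i$ now has exactly one point $v_i$ whose image $p_i$ is on the circle, and the $p_i$ are distinct. The fiber $F_i=\pi^{-1}(p_i)$ has dimension $d-2$ and meets the nodes and arcs of $E$ only in $v_i$. In particular, $v_i$ is a node of $F_i$. Every other $z\in F_i$ lies in the relative interior of a cell of $E$ on which $\pi$ has rank two, so

$$\dim(F_i\cap\Phi(z))=d-1-|J(z)|. \tag{4}$$

Choose $c_i\in\mathbb R^N$ with $\|c_i-\sigma(v_i)\|_1<1$ such that $\langle c_i,z-v_i\rangle$ is nonconstant on each positive-dimensional cell of $F_i$ and nonzero at each node of $F_i$ other than $v_i$. These requirements exclude only finitely many proper subspaces. Put

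$$E_i=\{z\in F_i\mid\langle c_i,z-v_i\rangle=0\}.$$

Then $\dim E_i=d-3$, and $v_i$ is a node of $E_i$. Since $|J(v_i)|=d$, condition (a) holds. A point $z\in E_i\setminus\{v_i\}$ is not a node of $F_i$, so the new equation lowers the dimension in (4) by one. This is (b). For nonzero $w\in E_i-v_i$, we have $\langle\sigma(v_i),w\rangle=\langle\sigma(v_i)-c_i,w\rangle<\|w\|_\infty$, which is (c). $\square$

It remains to keep a short walk close to $E_i$ once it has arrived at $v_i$. We do this by rounding the boundary with many thin facets.

**Proposition 8.** *For every admissible pair $(E,v)$ of dimension $d$ in $\mathbb R^N$, there is a polytope $Q\subset E$ containing $v$ such that*

$$\ell(Q,v)\ge\frac{(d-2)(d+3)}{12}. \tag{5}$$

*It is described within $E$ by $2^{O(N^2)}$ inequalities, all of which are strict at $v$ if $d\ge3$.*

*Proof.* We use induction on $d$. For $d\le2$, take $Q=\{v\}$. For $d\ge3$, apply Lemma 7, and let $Q_i\subset E_i$ be the polytope given by the induction hypothesis for $(E_i,v_i)$. Interiors and boundaries below are relative to $E$. There are four steps.

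*Firstly, we define a family of polytopes $Q^\eta$.* Choose a finite set $H_i$ of affine functions on $E$, including the zero function, such that $\gamma_i=\max_{h\in H_i}h$ vanishes exactly on $Q_i$. Put

$$s_i(z)=\langle p_i,\pi(z)\rangle-1,\qquad T=d^2.$$

The function $s_i$ vanishes on $Q_i$. It is negative at the nodes of $E$ and on each $Q_j$ with $j\ne i$. By compactness, we can fix $\kappa>0$ such that, for every $i$, the function

$$g_i=s_i+\kappa T\gamma_i$$

is still negative on these sets. Fix also a simplex $B\subset E$ whose interior contains all nodes of $E$ and all the $Q_i$. For $\eta\ge0$, let $Q^\eta$ consist of the points $z\in B$ satisfying

$$s_i(z)+\kappa\bigl(a\,h(z)-\eta a^2\bigr)\le0,\qquad 1\le i\le r,\quad h\in H_i,\quad a\in\{0,1,\dots,T\}. \tag{6}$$

Only the constant terms depend on $\eta$. The $i$th group of inequalities says that $f_i(z)\le0$, where

$$f_i=s_i+\kappa\max_{a\in\{0,\dots,T\}}(a\gamma_i-\eta a^2),\qquad s_i\le f_i\le g_i. \tag{7}$$

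By (7), all defining inequalities are strict at the nodes of $E$, and $Q_i\subset Q^\eta$. Since $s_i>0$ on $R_i$ beyond $v_i$, the segment $R_i\cap Q^\eta$ ends at $v_i$. For $\eta=0$ we have $f_i=g_i$, so

$$Q_i=Q^0\cap\{s_i=0\}\quad\text{is a face of }Q^0. \tag{8}$$

As $\eta\downarrow0$, the compact sets $U_i^\eta=\{z\in B\mid\gamma_i(z)\le2T\eta\}$ decrease to $Q_i$. We consider only $\eta>0$ so small that each $U_i^\eta$ lies in the interior of $B$ and satisfies $g_j<0$ for all $j\ne i$. On $U_i^\eta$, only inequalities of the $i$th group can then be tight.

Suppose that no such $Q^\eta$ satisfies (5). For each $\eta$, take a walk $z_0=v,z_1,\dots,z_l$ to a vertex of $Q^\eta$ with

$$l<\frac{(d-2)(d+3)}{12}\le T. \tag{9}$$

*Secondly, we bound the initial part of the walk.* Call an arc of $Q^\eta$ *inner* if it is not contained in the boundary. Near an interior point of $Q^\eta$, such an arc coincides with a cell of $E$. It is therefore a bounded arc of $E$ or one of the segments $R_i\cap Q^\eta$.

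Until its first visit to the boundary, the walk uses only inner arcs, and the last of these is part of an unbounded arc of $E$. Let $z_{j_0}$ be the end of the last inner arc in the whole walk. Lemma 6 gives

$$j_0\ge(d-1)/2. \tag{10}$$

The point $z_{j_0}$ is on the boundary, so $z_{j_0}=v_i$ for some $i$.

*Thirdly, we show that the rest of the walk stays near $Q_i$.* We claim that

$$\gamma_i(z_{j_0+j})\le2j\eta,\qquad 0\le j\le l-j_0. \tag{11}$$

This is clear for $j=0$. Assume it for some $j<l-j_0$, so that $z_{j_0+j}\in U_i^\eta$. The next arc lies in the boundary, and hence some defining inequality is tight along all of it. This inequality belongs to the $i$th group. Let $a$ be its index in (6).

Since $h\le\gamma_i$ and $f_i\le0$, the index $a$ attains the maximum in (7) at both ends of the arc. If $a\ge1$, comparison with $a-1$ at the first end gives

$$(2a-1)\eta\le\gamma_i(z_{j_0+j})\le2j\eta.$$

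Thus $a\le j<T$ in every case. Comparison with $a+1$ at the second end gives

$$\gamma_i(z_{j_0+j+1})\le(2a+1)\eta\le2(j+1)\eta.$$

This proves (11).

*Finally, we let $\eta\downarrow0$.* Choose a sequence along which $i,j_0,l$ are constant and all the $z_j$ converge. By (11), the limits of $z_{j_0},\dots,z_l$ lie in $Q_i$. Apply Lemma 4 to $\widehat{Q^\eta}$ for consecutive nodes and to $Q^\eta$ for the last vertex. In view of (8), the limits form a walk in $Q_i$, possibly with repeated nodes, from $v_i$ to a vertex of $Q_i$. Together with (10), this gives

$$l\ge\frac{d-1}{2}+\ell(Q_i,v_i)\ge\frac{d-1}{2}+\frac{(d-5)d}{12}=\frac{(d-2)(d+3)}{12},$$

which contradicts (9). Hence some $Q^\eta$ satisfies (5).

Let $\nu_d$ be the largest number of inequalities used in dimension $d$. We have $r\le3^N$, and we can take $|H_i|\le\nu_{d-3}+7$. Therefore

$$\nu_d\le d+1+3^N(d^2+1)(\nu_{d-3}+7),$$

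with $\nu_d\le4$ for $d\le2$. It follows that $\nu_d=2^{O(N^2)}$. $\square$

We can now prove the main theorem of this section.

**Theorem 9.** *For every even $k\ge8$, there is a matrix $W$ with $2^{O(k^2)}$ rows and $We>0$ such that*

$$\mathcal P=\{u\in\mathbb R^k\mid u\ge0,\ Wu\le We\} \tag{12}$$

*is a polytope with vertices $0$ and $e$, and $\operatorname{dist}(0,e)>k(k-2)/48$. Moreover, exactly $k$ of the inequalities in (12) are tight at each vertex within distance $k(k-2)/48$ of $0$.*

*Proof.* Put $N=k/2$ and $E=\{z\in\mathbb R^N\mid\langle e,z\rangle=N\}$. For every $z\in E$,

$$\dim(E\cap\Phi(z))=N-|J(z)|. \tag{13}$$

Also $\sigma(e)=e$ is orthogonal to $E-e$. So $(E,e)$ is admissible of dimension $N-1\ge3$. Proposition 8 gives a polytope $Q=\{z\in E\mid Mz\le\beta\}$ with $Me<\beta$ and

$$\ell(Q,e)\ge(N-3)(N+2)/12. \tag{14}$$

By Lemma 4, these properties persist under sufficiently small changes of $\beta$. By (13), the inequalities $\pm z_i\le t$ that are tight at a point of $\widehat Q$ are linearly independent on $E\times\mathbb R$. Any dependence among tight inequalities must therefore involve a row of $M$, and it confines $\beta$ to one of finitely many hyperplanes. We take $\beta$ outside them. Then exactly $N$ inequalities are tight at each vertex of $\widehat Q$.

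Let $V=\beta e^{\mathsf T}/N-M$. Since $Q$ is bounded and $Ve>0$, the set $\{\xi\mid V\xi\ge0\}$ is the pointed cone generated by $Q$. Put

$$P=\{\xi\in[-1,1]^N\mid V\xi\ge0\}.$$

The projective map $(z,t)\mapsto z/t$ takes $\widehat Q$ bijectively onto $P\setminus\{0\}$ and preserves tight inequalities. It turns the vertical rays into the edges at $0$. Hence (14) gives

$$\operatorname{dist}_P(e,0)=\ell(Q,e)+1>\frac{N(N-1)}{12}=\frac{k(k-2)}{48}. \tag{15}$$

Now apply the wedge construction of Klee and Walkup [5] to the inequalities $\xi_i\ge-1$:

$$P'=\{(\xi,p)\in\mathbb R^{2N}\mid V\xi\ge0,\ \xi\le e,\ 0\le p\le e+\xi\}.$$

Making one of the two bounds on $p_i$ tight places no further restriction on $\xi\in P$, while making both tight imposes $\xi_i=-1$. So every face of $P'$ projects onto a face of $P$, and the projection does not increase distances. At a vertex of $P'$, each $p_i$ attains a bound. A vertex with $\xi\ne0$ thus has exactly $N+N=k$ tight inequalities. By (15), every vertex within distance $k(k-2)/48$ of $(e,0)$ has $\xi\ne0$.

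Set $u=(e-\xi,p)$. The inequalities $\xi\le e$ and $p\ge0$ become $u\ge0$. All others are strict at $u=0$, and their only common point of equality is $u=e$. Thus $P'$ has the form (12) and the stated properties. $\square$

## 4. Pivots under the Nonnegative Restricted Property

Following [2], let $\delta_k^+$ be the least $\delta$ such that $\bigl|\|Ax\|_2^2-\|x\|_2^2\bigr|\le\delta\|x\|_2^2$ for all nonnegative $k$-sparse $x$. Let $\theta_{k,k'}^+$ be the least $\theta$ such that $|\langle Ax,Ax'\rangle|\le\theta\|x\|_2\|x'\|_2$ whenever $x,x'$ are nonnegative, disjointly supported, and $k$-sparse and $k'$-sparse, respectively.

If $A$ has unit columns, its *coherence* $\mu(A)$ is the largest absolute inner product of two distinct columns. Expanding the inner products and using the Cauchy–Schwarz inequality gives

$$\delta_{2k}^+\le(2k-1)\mu(A),\qquad\theta_{k,2k}^+\le\sqrt2\,k\,\mu(A). \tag{16}$$

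The next lemma shows that every spindle of the form (12) occurs with arbitrarily small coherence.

**Lemma 10.** *Let $\mathcal P$ be a polytope of the form (12), where $W$ has $\nu$ rows, $We>0$, and $e$ is a vertex. Let $q\ge5$ be a prime, and put $m=(k+1)q^2+\nu$ and $n=m+k+q^3$. There are $A\in[0,1]^{m\times n}$ and $b\ge0$ such that $A$ has full row rank, unit columns, and $\mu(A)\le q^{-1/2}$, and $\mathcal S$ is bounded. Moreover, there is an isomorphism $u\mapsto x(u)$ from the graph of $\mathcal P$ to that of $\mathcal S$ with*

$$\|x(e)\|_0=k,\qquad\|x(u)\|_0=kq^2+k+\nu-\tau(u)\quad(u\ne e), \tag{17}$$

*where $\tau(u)$ is the number of inequalities in (12) that are tight at $u$.*

*Proof.* Firstly, we arrange that $u<e$ on $\mathcal P\setminus\{e\}$. Let $\psi(u)$ be the sum of the entries of $W(e-u)$. Since $e$ is a vertex, $W$ has rank $k$. So for large $\alpha$ we have $\alpha\psi(u)>\|u-e\|_\infty$ on $\mathcal P\setminus\{e\}$. The projective transformation

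$$u\mapsto\frac{u}{1+\alpha\psi(u)}$$

is nonsingular and has a positive denominator on $\mathcal P$. It fixes $0$ and $e$ and preserves the coordinate hyperplanes. The image of $\mathcal P$ is therefore again of the form (12), with the same graph and the same sets of tight inequalities. It has the required property, and we replace $\mathcal P$ and $W$ accordingly.

Secondly, write $W=W^+-W^-$ with $W^\pm\ge0$. For $\lambda>0$, consider the following system in nonnegative variables $u,w^{(1)},\dots,w^{(q^2)}\in\mathbb R^k$ and $s\in\mathbb R^\nu$:

$$\begin{aligned}q^{-1}u+w^{(j)}&=q^{-1}e,\qquad 1\le j\le q^2,\\ \lambda\bigl(W^+u+qW^-w^{(1)}\bigr)+s&=\lambda W^+e.\end{aligned} \tag{18}$$

It says that $w^{(j)}=(e-u)/q$ and $s=\lambda W(e-u)$. Its feasible set is thus affinely isomorphic to $\mathcal P$, and (17) holds. Its matrix is nonnegative. It has full row rank because the columns of the $w^{(j)}$ and $s$ form a unit triangular matrix.

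At $\lambda=0$, the columns would be unit vectors with pairwise inner products $0$ or $1/q$. Take $\lambda>0$ small and normalize the columns. This changes neither supports nor the graph, and it gives a matrix $A_0$ with $\mu(A_0)\le q^{-1/2}$.

Thirdly, we add columns, solely to make the system strongly underdetermined. Let $G$ be DeVore's matrix [15], with rows indexed by $\mathbb F_q^2$ and one column for each polynomial of degree at most two over $\mathbb F_q$. That column equals $q^{-1/2}$ on the graph of the polynomial and zero elsewhere. Distinct columns have inner product at most $2/q$. Hence the $q^2\times(q^2+q^3)$ matrix $A_1=[\,\mathrm{Id}\ \ G\,]$ has full row rank and coherence $q^{-1/2}$.

Let $A$ be block diagonal with blocks $A_0$ and $A_1$, and give the second block the right-hand side zero. Nonnegativity forces the new variables to vanish, so the graph and the supports are unchanged. $\square$

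Combining this lemma with Theorem 9 gives the main result.

**Theorem 11.** *Let $k\ge8$ be even and let $0<\varepsilon<1$. There are a full row rank matrix $A\in[0,1]^{m\times n}$ with unit columns and a vector $b\ge0$, where $m\le\varepsilon n$ and $n\le2^{O(k^2)}\varepsilon^{-6}$, such that $\mathcal S$ is bounded and the following hold.*

1. *We have $\mu(A)\le\varepsilon/(6k)$ and $\delta_{2k}^++(\sqrt2+1)\theta_{k,2k}^+<\varepsilon$.*
2. *The problems $(P_0)$ and $(P_1)$ have a common unique solution $x^*$, and $\|x^*\|_0=k$.*
3. *Some extreme point $y$ satisfies $\operatorname{dist}(y,x^*)>k(k-2)/48$. Started at $y$, the primal simplex method for $(P_1)$ makes more than $k(k-2)/48$ nondegenerate pivots before reaching $x^*$, under any pivot rule.*
4. *Every extreme point within distance $k(k-2)/48$ of $y$ has exactly as many nonzero entries as $y$.*

*Proof.* Take $\mathcal P$ from Theorem 9, and let $\nu$ be the number of rows of $W$. Apply Lemma 10 with the least prime $q\ge\max\{\nu,36k^2/\varepsilon^2\}$. Then $m/n\le(k+2)/q\le\varepsilon$, and the bound on $n$ follows from Bertrand's postulate.

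We have $\mu(A)\le\varepsilon/(6k)$, so (16) gives

$$\delta_{2k}^++(\sqrt2+1)\theta_{k,2k}^+\le(4+\sqrt2)\,k\,\mu(A)<\varepsilon.$$

Thus (1) holds. By the result of Qin et al. quoted in Section 1 [2, Theorem 11], $x^*=x(e)$ is the unique solution of both problems.

Put $y=x(0)$. The distance bound is that of Theorem 9. A pivot either stays at an extreme point or traverses one edge, so the bound on pivots follows. Finally, Theorem 9 and (17) show that every extreme point within distance $k(k-2)/48$ of $y$ has $kq^2+\nu$ nonzero entries. $\square$

These instances satisfy $k<(1+1/\mu(A))/2$. Under this condition, orthogonal matching pursuit [3] and the homotopy method [4] recover $x^*$ in $k$ steps. The quadratic cost therefore comes from having to follow the edges of $\mathcal S$.

We also obtain a local answer to the question left open in [2].

**Corollary 12.** *Suppose that $(P_0)$ has optimal value $k\ge1$. An extreme point solves $(P_0)$ if and only if no extreme point within distance $k^{1+\log_2k}$ of it is sparser. For every even $k\ge8$, this criterion fails on some instance satisfying (1) when the radius is replaced by $k(k-2)/48$.*

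*Proof.* Solutions of $(P_0)$ are extreme points [2, Theorem 3], so the first assertion follows from Theorem 2. For the second, take the point $y$ of Theorem 11. $\square$

## 5. Conclusion

The edge distance to a $k$-sparse extreme point is bounded in terms of $k$ alone, but it can be of order $k^2$. This remains so for nonnegative matrices whose nonnegative restricted isometry and orthogonality constants are arbitrarily small. The nonnegative restricted property therefore guarantees neither $O(k)$ pivots from an arbitrary starting point nor an optimality test that compares sparsities within radius $O(k)$.

Two questions remain. The first is the gap in (2). By (3), raising the lower bound to $k^{2+c}$ with $c>0$ would require polyhedra with at most $k$ facets and diameter at least of order $k^{1+c}$. By Example 3, a polynomial upper bound would prove the polynomial Hirsch conjecture. The second is the size of the instances. Our construction uses up to $2^{O(k^2)}$ measurements, and we do not know whether a quadratic distance is possible when $m$ is polynomial in $k$.
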